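# The Timely-Throughput Gain of Prediction over Markov Channels: Exponential and Power Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Huang quantified the timely-throughput that a server gains by pre-serving predicted packets under an average resource budget. Their scaling law is exponential in the deadline $\tau$ and the prediction window $D$, and it concerns static channels with on-off transmission. We study the gain for finite-state Markov channels with concave success probabilities below one. First we determine it, for all parameter values, within a factor that depends only on the transition matrices. We then let $\tau\to\infty$, with a binding budget and no ties, and obtain laws that are uniform in $D$ and in the prediction error rates. With finitely many resource levels the exponential law persists, and its base is an explicit Perron root. With an interval of levels, and a strictly concave success probability that leaves its tangent at zero at order $1+\alpha$, a power law replaces it. The gain of perfect prediction is then $(K+o(1))(\tau^{-\alpha}-(\tau+D)^{-\alpha})$ with $K$ explicit, and we give the corresponding formula for imperfect prediction. Finally, for fixed deadlines and error rates in these two settings, we find two budget thresholds that govern the convergence as $D\to\infty$.

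## I. Introduction

In video delivery, networked control and similar services, a late packet has no value. The natural performance measure is therefore *timely-throughput*, the rate of deliveries that meet their deadlines. A server that forecasts demand can start sending a packet before it is requested. This buys extra attempts and a wider choice of channel conditions, but it wastes resources on false alarms.

Chen and Huang [1] analyzed this tradeoff using the packet-level decomposition of Singh and Kumar [2]. Their main result [1, Theorems 2 and 4] concerns static channels and resource levels $\{0,1\}$. They summarize the gain as

$$\Theta\Big(p\Big[C_1\frac{a-a_{\max}q}{p-q}\rho^{\tau}+C_2\Big(1-\frac1p\Big)\Big](1-\rho^D)\Big),\tag{1}$$

where $p$ and $q$ describe the predictor, $a$ is the arrival rate and $\rho$ is the failure probability of one attempt. For Markov channels and general resource levels they give bounds with no guaranteed ratio [1, Theorems 8 and 10], and they leave the exact behavior open. In this paper we treat that general model.

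Several other works evaluate proactive service. Huang et al. [3] study its effect on queueing delay, and Tadrous et al. [4] its effect on outage exponents. Muppirisetty et al. [5] identify the limiting cost as the window grows, in a model with divisible demands. Girgis et al. [6] and Lee and Jindal [7] minimize the energy needed to send a divisible packet by a deadline. These models do not give the timely-throughput gain considered here, and we know of no result that sharpens (1) in the model of [1].

Our analysis borrows three ideas. The decomposition is from [1], [2]. The proof of Theorem 1 adapts the balanced-threshold argument for prophet inequalities, which goes back to Samuel-Cahn [8]. Power laws for scalar optimal stopping recursions appear in Kennedy and Kertz [9]. Our recursion is vector-valued, prediction errors make its entries change sign, and the optimal multiplier moves on the same scale as the gain. A comparable contrast between strictly convex and piecewise linear costs is known for average-delay tradeoffs [10], [11].

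Our contributions are as follows. All assume that no single attempt is certain to succeed.

(i) For every budget, deadline, window and predictor, we determine the gain within a factor $1+\chi$, where $\chi$ depends only on the transition matrices. The factor is $2$ for i.i.d. channels (Theorem 1).

(ii) For long deadlines and a binding budget without ties, we extend (1) to all ergodic finite-state channels and all finite resource sets (Theorem 2). For continuous levels under a curvature condition, we show that (1) fails and find the power law that replaces it, with exact constants (Theorem 3). Both results are uniform in $D$, $p$ and $q$.

(iii) For fixed deadlines and error rates, we find three regimes as the window grows (Theorem 4). With a small budget, a finite window gives the whole gain. With a large budget, convergence is exponential. For all but countably many intermediate budgets, the remaining gap in the continuous case is asymptotic to a positive multiple of $D^{-\alpha}$.

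Section II gives the model and Section III the decomposition. Sections IV, V and VI contain contributions (i), (ii) and (iii). Section VII gives examples, and Section VIII concludes. The longer proofs are in the appendices.

## II. System Model

### A. The Traffic Model

One server sends packets to $N$ users in slotted time. Arrivals for user $n$ are i.i.d. over slots, with mean $a_n>0$ and at most $a_{\max}$ per slot. After arrival, a packet can be transmitted in $\tau_n\ge1$ slots, and then it expires.

### B. The Service Model

The channel of user $n$ is an irreducible aperiodic finite Markov chain, with transition matrix $P_n$ and stationary distribution $\eta_n$. Channels are independent of one another and of the traffic.

In each slot the server observes the channels and gives each packet a resource level from a compact set $\mathcal E\subseteq[0,\bar e]$ that contains $0$ and $\bar e>0$. Any number of packets may be sent at once. In state $i$, level $e$ succeeds with probability $\zeta_n(i,e)$. This function is continuous, concave and strictly increasing on $[0,\bar e]$, with $\zeta_n(i,0)=0$ and $\zeta_n\le\bar\zeta<1$. Put

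$$c_{n,i}=\inf_{e\in\mathcal E\setminus\{0\}}\frac{e}{\zeta_n(i,e)},\qquad c_n=\min_i c_{n,i}.$$

We assume $c_n>0$, and call state $i$ *efficient* if $c_{n,i}=c_n$. The asymptotic results concern two cases.

**(F)** The set $\mathcal E$ is finite.

**(C)** $\mathcal E=[0,\bar e]$, and every $\zeta_n(i,\cdot)$ is strictly concave. There is $\alpha>0$ such that, in every efficient state,

$$\zeta_n(i,e)=e/c_n-\kappa_{n,i}e^{1+\alpha}+o(e^{1+\alpha})\quad(e\downarrow0),\qquad\kappa_{n,i}>0.$$

A finite nonzero second derivative at zero gives $\alpha=1$.

### C. The Prediction Model

Each potential arrival of user $n$ receives a forecast $D_n$ slots ahead. Independently of other forecasts, a positive one produces a packet with probability $p_n$ and a negative one with probability $q_n<p_n$. Here $q_n\le a_n/a_{\max}\le p_n$. Positive forecasts have rate

$$\tilde a_n=\frac{a_n-a_{\max}q_n}{p_n-q_n}\in[0,a_{\max}],$$

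and unpredicted packets have rate $a_n-p_n\tilde a_n\ge0$. Only positive forecasts may be pre-served, and their truth is revealed at the arrival time. Perfect prediction means $p_n=1$ and $q_n=0$.

### D. System Objective

A timely delivery to user $n$ earns $\beta_n>0$. Let $\phi_D^*$ be the optimal long-run reward rate when the average resource use per slot is at most $B>0$. The *gain of prediction* is

$$I=\phi_D^*-\phi_0^*.$$

### E. Model Discussion

This is the general model of [1], with the added conditions $\bar\zeta<1$ and $c_n>0$. We do not need the total order on channel states assumed there. The static scenario of [1] is case (F) with one state and $\mathcal E=\{0,1\}$.

## III. Packet-Level Decomposition

We omit the index $n$ when discussing one user. Vectors are indexed by channel states, inequalities are entrywise, and a scalar also denotes a constant vector. We write $\eta v$ for the stationary mean and $\|v\|$ for the maximum norm. A family of functions $G_i$ acts on vectors by $G(v)(i)=G_i(v(i))$.

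We use the Perron–Frobenius theorem [12] in the following form. If $Q\ge0$ is primitive with spectral radius $\rho$, then $\rho^{-t}Q^t$ converges to a positive matrix whose columns are eigenvectors for $\rho$. If also $Q\le P$ and $Q\ne P$ for a stochastic matrix $P$, then $\rho<1$.

### A. The Single Packet Problem

Charge a price $\lambda\ge0$ per resource unit. The *loss* of a packet is its expected charge plus its expected forfeited reward. The Bellman operator for the loss is

$$(T_\lambda v)(i)=\min_{e\in\mathcal E}\{\lambda e+(1-\zeta(i,e))(Pv)(i)\}.$$

Equivalently, $T_\lambda v=Pv-G_\lambda(Pv)$, where $G_{\lambda,i}(y)=\max_{e\in\mathcal E}\{\zeta(i,e)y-\lambda e\}$. Define

$$u=T_\lambda^\tau\beta,\qquad v_w=T_\lambda^w(pu),\qquad\Delta(\lambda)=\eta v_0-\eta v_D.\tag{2}$$

Thus $u$ is the loss of a packet on arrival, and $v_w$ is the loss of a positive forecast $w$ slots earlier. In the notation of [1], $u=\beta-V(0,\tau,\cdot)$ and $v_w=p\beta-V(0,\tau+w,\cdot)$ for $w\ge1$.

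**Lemma 1.**

(a) $G_{\lambda,i}$ is convex, nondecreasing and $\bar\zeta$-Lipschitz, and it vanishes on $(-\infty,\lambda c_i]$.

(b) $T_\lambda$ is nonexpansive and preserves both $\le$ and $<$. Also $T_\lambda v\le Pv$, with equality if $v\le\lambda c$. The map $(\lambda,v)\mapsto T_\lambda v$ is concave and positively homogeneous.

(c) Suppose levels $e_i\in\mathcal E$ satisfy $e_i\le X\zeta(i,e_i)$, and put $A=\operatorname{diag}(1-\zeta(i,e_i))P$. Then $T_\lambda^t(\lambda X+x)\le\lambda X+A^tx$ for every vector $x$.

(d) $\limsup_{t\to\infty}T_\lambda^tv\le\lambda c$ for every $v$.

*Proof.* The function $G_{\lambda,i}$ is a maximum of affine functions with slopes in $[0,\bar\zeta]$. One of them is zero, and all are nonpositive for $y\le\lambda c_i$. This gives (a). Hence $y-G_{\lambda,i}(y)$ has slopes in $[1-\bar\zeta,1]$, and (b) follows from this and the definition of $T_\lambda$. For (c), use $e_i$ in the minimum and iterate. For (d), apply (c) with one nonzero $e_i$, chosen so that $X$ is arbitrarily close to $c$. Then $A^t\to0$. ∎

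It is convenient to center the losses at $\lambda c$. Set

$$Sx=Px-\Gamma(Px),\qquad\Gamma_i(x)=\max_{e\in\mathcal E}\{\zeta(i,e)x-[e-c\zeta(i,e)]\}.$$

Then $T_\lambda(\lambda(c+x))=\lambda(c+Sx)$. For $\lambda>0$ we have $u=\lambda(c+x_\tau)$ and $v_w=\lambda(c+y_w)$, where

$$x_t=S^t(\beta/\lambda-c),\qquad y_w=S^w\big(px_\tau-(1-p)c\big).\tag{3}$$

Since $\eta P=\eta$,

$$\Delta(\lambda)=\lambda(\eta y_0-\eta y_D)=\lambda\sum_{w=0}^{D-1}\eta\,\Gamma(Py_w).\tag{4}$$

### B. The Optimal Weighted Timely-Throughput

The decomposition of [1, Section III] gives $\phi_D^*=\min_{\lambda\ge0}g_D(\lambda)$, where $g_D(\lambda)=\lambda B+\sum_nf_n(\lambda)$ and

$$f=a(\beta-\eta u)+\tilde a\Delta=a\beta-(a-p\tilde a)\eta u-\tilde a\,\eta v_D.\tag{5}$$

There is no duality gap for infinite $\mathcal E$ either. Randomization makes the set of achievable reward–resource pairs convex, and idling satisfies the budget strictly.

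By Lemma 1(b), $f$ is convex in $\lambda$. Moreover $\min(\beta,\lambda c)\le u\le\beta$ and $v_D\ge p\min(\beta,\lambda c)$. Therefore

$$0\le a(\beta-\eta u)\le f\le a(\beta-\lambda c)_+.\tag{6}$$

## IV. The General Scenario

The first theorem estimates the gain from the solution without prediction. Define

$$\bar\Delta(\lambda)=\inf_{\nu\ge0}\Big\{\nu+\sum_{w=1}^{D}\eta\,G_\lambda(pP^wu-\nu)\Big\},\qquad\chi=\max_{n,i,j}\frac{P_n(i,j)}{\eta_n(j)}.$$

**Theorem 1.** For all $B,\tau_n,D_n,p_n,q_n$, the quantity

$$\bar I=\inf_{\lambda\ge0}\Big\{g_0(\lambda)-\phi_0^*+\sum_n\tilde a_n\bar\Delta_n(\lambda)\Big\}$$

satisfies $\bar I/(1+\chi)\le I\le\bar I$.

*Proof.* See Appendix A. ∎

**Remark 1.** Neither (F) nor (C) is needed here. The upper and lower bounds of [1] use different multipliers, and one can vanish while the other is positive. The bounds above vanish together.

## V. The Long-Deadline Scenario

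In this section $\tau_n=\tau\to\infty$ and $D_n=D\ge1$. All error terms are uniform in $D$ and in the admissible $p_n,q_n$. The other parameters are fixed and satisfy the following condition.

**(B)** We have $\beta_1/c_1>\dots>\beta_N/c_N$. For some $m$ and some $0<\theta<1$,

$$B=\sum_{n<m}a_nc_n+\theta a_mc_m.$$

This covers all but finitely many budgets below $\sum_na_nc_n$, the cost of serving every packet at peak efficiency. We call user $m$ *marginal*. By (6),

$$g_0\le g_D\le\bar g,\qquad\bar g(\lambda)=\lambda B+\sum_na_n(\beta_n-\lambda c_n)_+.\tag{7}$$

The function $\bar g$ has its minimum at $\lambda^*=\beta_m/c_m$. Its left slope there is $-(1-\theta)a_mc_m$, and its right slope is $\theta a_mc_m$.

### A. Finitely Many Resource Levels

Under (F), put

$$z_i=\max\{\zeta(i,e):e\in\mathcal E,\ e=c\zeta(i,e)\},\qquad Q=\operatorname{diag}(1-z_i)P.$$

Thus $z_i>0$ exactly in the efficient states. Let $\rho\in(0,1)$ be the spectral radius of $Q$.

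**Theorem 2.** Assume (F) and (B). For $n<m$, the limit

$$h_n=\lim_{t\to\infty}\rho_n^{-t}S_n^t(\beta_n/\lambda^*-c_n)$$

exists and is a positive eigenvector of $Q_n$. There is $\tau_0$, independent of $D$ and the predictor, such that $I=\sum_{n<m}\tilde a_n\Delta_n(\lambda^*)$ for $\tau\ge\tau_0$. For such $\tau$, each user $n<m$ satisfies the following.

(i) Let $C_D$ be the maximum of $(P^wh)(i)$ over $1\le w\le D$ and efficient $i$. Let $\omega$ be the minimum of $\eta(i)z_i$ over efficient $i$. Then $\omega M\le\Delta(\lambda^*)\le M$, where

$$M=\lambda^*p\Big[(C_D+o(1))\rho^\tau+c\Big(1-\frac1p\Big)\Big]_+.$$

(ii) If $(1-p)c\le\frac12p\rho^\tau\min_ih(i)$, as holds under perfect prediction, then

$$\Delta(\lambda^*)=\lambda^*p\Big[(\eta h+o(1))\rho^\tau(1-\rho^D)+c\Big(1-\frac1p\Big)(1-\eta Q^D\mathbf 1)\Big].$$

*Proof.* See Appendix B. ∎

**Remark 2.** We have $\min h\le C_D\le\max h$ and $1-\rho\le1-\rho^D\le1$. Part (i) is thus a law of the form (1) for Markov channels. In the static scenario, $Q=\rho=1-\zeta$. The marginal user contributes nothing, so a single user satisfying (B) gains nothing from prediction once $\tau$ is large.

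### B. Continuous Resource Levels

Under (C), define for each user

$$k=\frac1{(1+\alpha)c}\sum_{i\text{ efficient}}\eta(i)\big((1+\alpha)c^2\kappa_i\big)^{-1/\alpha}.$$

For real $t\ge0$, put

$$F^t(x)=\begin{cases}(x^{-1/\alpha}+kt)^{-\alpha},&x>0,\\x,&x\le0,\end{cases}\qquad\psi(y)=y-F^D(y).$$

Note that $F^s\circ F^t=F^{s+t}$. For the marginal user, define two functions of a real variable:

$$\Phi_0(\xi)=a_m\big[F_m^\tau(\xi)-(1-\theta)\xi\big],$$

$$\Phi_D(\xi)=\Phi_0(\xi)-\tilde a_m\psi_m\big(p_mF_m^\tau(\xi)-(1-p_m)c_m\big).$$

**Theorem 3.** Assume (C) and (B), and let $\varepsilon=\tau^{-\alpha}-(\tau+D)^{-\alpha}$. Then

$$I=\lambda^*\Big[\sum_{n<m}\tilde a_n\psi_n\big(p_n(k_n\tau)^{-\alpha}-(1-p_n)c_n\big)+\max\Phi_0-\max\Phi_D\Big]+o(\varepsilon).\tag{8}$$

*Proof.* See Appendix C. ∎

**Corollary 1.** Under (C), (B) and perfect prediction, uniformly in $D\ge1$,

$$I=(K+o(1))\big(\tau^{-\alpha}-(\tau+D)^{-\alpha}\big),$$

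where

$$K=\lambda^*\Big[\sum_{n<m}\frac{a_n}{k_n^{\alpha}}+\frac{a_m}{k_m^{\alpha}}\Big(1-(1-\theta)^{\frac1{1+\alpha}}\Big)^{1+\alpha}\Big]>0.$$

*Proof.* Here $\psi_n((k_n\tau)^{-\alpha})=k_n^{-\alpha}\varepsilon$ and $\Phi_D(\xi)=a_m[F_m^{\tau+D}(\xi)-(1-\theta)\xi]$. The function $F^t(\xi)-(1-\theta)\xi$ is maximized where $(1+kt\xi^{1/\alpha})^{-1-\alpha}=1-\theta$. Its maximum is $(kt)^{-\alpha}(1-(1-\theta)^{1/(1+\alpha)})^{1+\alpha}$. Substitute this into (8) with $t=\tau$ and $t=\tau+D$. ∎

**Remark 3.** No choice of $\rho<1$ makes (1) valid in this case. With strictly concave success probabilities, extra time permits weaker and more efficient attempts, and this benefit decays only polynomially. The accuracy required of the predictor also changes. The term of user $n<m$ in (8) is positive exactly when $(1-p_n)/p_n<(k_n\tau)^{-\alpha}/c_n$. Under (F), the corresponding tolerance is of order $\rho_n^\tau$.

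## VI. The Long-Window Scenario

Now fix arbitrary $\tau_n,p_n,q_n$ with $\tilde a_n>0$, and let $D_n=D\to\infty$. Condition (B) is no longer assumed.

For one user, $\ell_D(\lambda)=\eta v_D$ is concave in $\lambda$ and decreases with $D$ to a limit $\ell_\infty(\lambda)$. Lemma 1 gives $0\le\ell_\infty\le\min(\lambda c,p\beta)$, so $\ell_\infty$ is continuous on $[0,\infty)$. For small $\lambda$ we have $v_0\ge p\beta(1-\bar\zeta)^\tau\ge\lambda c$, and hence $\ell_\infty=\lambda c$. By concavity there is a *critical price* $\lambda^c\in(0,p\beta/c]$ such that

$$\ell_\infty(\lambda)=\lambda c\quad\text{if and only if}\quad\lambda\le\lambda^c.$$

Let $g_\infty=\lim_Dg_D$. The convergence is locally uniform by Dini's theorem, and $g_D\ge\lambda B$. Hence $\phi_D^*\uparrow\phi_\infty^*=\min g_\infty$, and the minimizers of $g_D$ approach the set of minimizers of $g_\infty$.

The resource demand $E(\lambda)=B-g_\infty'(\lambda+)$ is nonincreasing and does not depend on $B$. Define

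$$B_1=E\big(\max_n\lambda_n^c\big),\qquad B_2=E(0).$$

Under perfect prediction, $\lambda_n^c=\beta_n/c_n$, $B_1=0$ and $B_2=\sum_na_nc_n$.

**Theorem 4.** Assume (F) or (C), and write $\mathcal G_D=\phi_\infty^*-\phi_D^*$.

(i) If $B<B_1$, then $\mathcal G_D=0$ for all sufficiently large $D$.

(ii) Suppose $B_1<B<B_2$ and $g_\infty$ has a unique minimizer $\lambda_\infty$. Put

$$\mathcal N_+=\{n:\lambda_n^c>\lambda_\infty\},\qquad\mathcal N_0=\{n:\lambda_n^c=\lambda_\infty\}.$$

Under (C), with $\sigma_n=c_n-\ell_{n,\infty}'(\lambda_n^c+)$ and $R=-g_\infty'(\lambda_\infty-)$,

$$\lim_{D\to\infty}D^\alpha\mathcal G_D=\lambda_\infty\Big[\sum_{n\in\mathcal N_+}\frac{\tilde a_n}{k_n^\alpha}+\sup_{s\ge0}\Big\{\sum_{n\in\mathcal N_0}\tilde a_nF_n^1(\sigma_ns)-Rs\Big\}\Big]>0.\tag{9}$$

Under (F), there are $C,C'>0$ such that, for large $D$,

$$C\sum_{n\in\mathcal N_+}\rho_n^D\le\mathcal G_D\le C'\sum_{n\in\mathcal N_+\cup\mathcal N_0}\rho_n^D.\tag{10}$$

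(iii) If $B>B_2$, then $\mathcal G_D=\Theta(\bar\rho^{\,D})$. Here $\bar\rho$ is the largest spectral radius among the matrices $\bar Q_n=\operatorname{diag}(1-\zeta_n(i,\bar e))P_n$.

*Proof.* See Appendix D. ∎

**Remark 4.** Uniqueness in (ii) fails only if $E$ equals $B$ on an interval, which happens for at most countably many $B$. The bounds in (10) have the same order when the largest $\rho_n$ on the right belongs to a user in $\mathcal N_+$. We do not determine the order otherwise.

## VII. Examples

*A single static link.* Take $\zeta(e)=1-\exp(-e)$ on $[0,\bar e]$, with $\beta=1$ and $B=\theta a$. Then $c=\alpha=1$ and $k=1/2$. Perfect prediction gains

$$I\sim2a\big(1-\sqrt{1-\theta}\big)^2\frac{D}{\tau(\tau+D)}.$$

The exponential law therefore fails even without channel variation.

*The four-user downlink of [1, Section VI].* There $\zeta_n(i,e)=\tanh(e/(d_n^3s_i))$, and the best state $s_1=1$ has stationary probability $9/38$. Replace the fine grid of levels by $[0,6]$. Then (C) holds with $\alpha=2$, $c_n=d_n^3$ and $k_n=3/(38\sqrt{c_n})$.

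Under perfect prediction $B_2\approx3.67$, so the simulated budget $B=6$ lies in the exponential regime of Theorem 4(iii). At $B=3$, Corollary 1 instead gives $I\sim K(\tau^{-2}-(\tau+D)^{-2})$ with $K\approx245$.

## VIII. Conclusion

For long deadlines and a binding budget, the exponential law of Chen and Huang extends to Markov channels when the resource set is finite. Under condition (C), a power law replaces it, with an exponent set by the success probability near zero resource. For fixed deadlines, the budget determines how quickly a longer window stops helping. The unmatched case of (10), sharp long-deadline laws outside (B), and per-slot capacity limits are not settled here.

## Appendix A. Proof of Theorem 1

Fix a user and a price, and put $d_w=P^wv_0-v_w$. Then $d_0=0$, $\eta d_D=\Delta$, and

$$d_w=Pd_{w-1}+G_\lambda(P^wv_0-Pd_{w-1}).\tag{11}$$

In particular, $d_w\ge0$ and $\eta d_w$ is nondecreasing.

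Fix $\nu\ge0$. Let $b_0=0$ and $b_w=Pb_{w-1}+G_\lambda(P^wv_0-\nu)$, so that $b_w\ge0$. The map $z\mapsto z+G_{\lambda,i}(y-z)$ is nondecreasing. If $d_{w-1}\le\nu+b_{w-1}$, then (11) gives

$$d_w\le\nu+Pb_{w-1}+G_\lambda(P^wv_0-\nu-Pb_{w-1})\le\nu+b_w.$$

By induction $\Delta\le\nu+\eta b_D$. Taking the infimum over $\nu$ gives $\Delta\le\bar\Delta$.

In the other direction, $Pd_{w-1}\le\chi\,\eta d_{w-1}\le\chi\Delta$ for $w\le D$. Averaging and summing (11) gives

$$\Delta\ge\sum_{w=1}^D\eta\,G_\lambda(P^wv_0-\chi\Delta).$$

The choice $\nu=\chi\Delta$ now shows that $\bar\Delta\le(1+\chi)\Delta$.

Finally, (5) gives

$$I=\min_{\lambda\ge0}\Big\{[g_0(\lambda)-\phi_0^*]+\sum_n\tilde a_n\Delta_n(\lambda)\Big\}.$$

The bracket is nonnegative, so both comparisons pass to the minimum. ∎

## Appendix B. Proof of Theorem 2

*Linearization.* Let $\epsilon_0$ be the least positive value of $e-c\zeta(i,e)$, or $\infty$ if there is none. The definition of $\Gamma$ gives

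$$\Gamma_i(x)=z_ix_+\qquad(x\le\epsilon_0).\tag{12}$$

Hence $Sx=Qx$ when $0\le x\le\epsilon_0$. For $n<m$ and $\lambda=\lambda^*$, Lemma 1 shows that $x_t>0$ and $x_t\to0$. The recursion is therefore linear after finitely many steps. Perron–Frobenius gives $x_t=\rho^t(h+o(1))$, with $h>0$ and $Qh=\rho h$.

*The multiplier.* Lemma 1(c) with $X=c$, together with (6), gives for every $D\ge0$

$$(1-\eta Q^\tau\mathbf 1)\,a(\beta-\lambda c)_+\le f(\lambda)\le a(\beta-\lambda c)_+.$$

We read off the slopes at $\lambda^*$.

- For $n<m$, the convex function $f_n$ is within $o(1)$ of an affine function on a fixed neighborhood of $\lambda^*$. Both of its slopes are $-a_nc_n+o(1)$.
- For $n>m$, $f_n$ vanishes near $\lambda^*$.
- The function $f_m$ has right slope $0$ and left slope $-a_mc_m+o(1)$.

So the slopes of $g_D$ are within $o(1)$ of those of $\bar g$. For large $\tau$, the price $\lambda^*$ minimizes both $g_0$ and $g_D$. Since $f_n(\lambda^*)=0$ for $n\ge m$, we get $I=\sum_{n<m}\tilde a_n\Delta_n(\lambda^*)$.

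*Part (i).* For large $\tau$,

$$y_0=p\rho^\tau(h+o(1))-(1-p)c\le\epsilon_0.\tag{13}$$

Let $\mu$ be the maximum of $[(P^wy_0)(i)]_+$ over $1\le w\le D$ and efficient $i$. By (13), $M=\lambda^*\mu$ has the stated form. Take $\nu=M$ in $\bar\Delta$. Every term of the sum vanishes by (12), so Appendix A gives $\Delta\le M$.

For $1\le w\le D$, Lemma 1(b) gives

$$\eta y_D\le\eta y_w\le\eta S(P^{w-1}y_0)=\eta y_0-\eta\,\Gamma(P^wy_0).$$

Choosing $w$ to attain $\mu$ gives $\Delta\ge\omega M$.

*Part (ii).* The hypothesis and (13) give $0\le y_0\le\epsilon_0$ for large $\tau$. Thus $y_D=Q^Dy_0$. Substitute (13) into (4), and use $Q^Dh=\rho^Dh$, $\|Q^D\|\le1$ and $1-\rho^D\ge1-\rho$. ∎

## Appendix C. Proof of Theorem 3

We first compare the vector recursion with the scalar flow $F^t$.

**Lemma 2.** Assume (C) and fix $X>0$. As $t\to\infty$, every entry of $S^t(x)$ equals $(1+o(1))F^t(x)$, uniformly over scalars $0<x\le X$. For scalars $x\le0$, $S^t(x)=F^t(x)=x$.

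*Proof.* The last claim follows from Lemma 1(b).

In an inefficient state, $\Gamma_i$ vanishes near zero. In an efficient state, $e-c\zeta(i,e)$ is continuous and is positive for $e>0$. So the maximizing level in $\Gamma_i(x)$ tends to zero as $x\downarrow0$. For any $\epsilon>0$ and all small $e$, the objective lies between the two functions $(1\mp\epsilon)ex/c-(1\pm\epsilon)c\kappa_ie^{1+\alpha}$. Maximizing these gives

$$\Gamma_i(x)=(\gamma_i+o(1))x^{1+1/\alpha}\qquad(x\downarrow0).\tag{14}$$

Here $\gamma_i=\frac{\alpha}{(1+\alpha)c}((1+\alpha)c^2\kappa_i)^{-1/\alpha}$ in efficient states, and $\gamma_i=0$ otherwise. Note that $\eta\gamma=\alpha k$.

For each fixed integer $L$, induction using (14) gives

$$S^L(x)=x-x^{1+1/\alpha}\sum_{l=0}^{L-1}P^l\gamma+o(x^{1+1/\alpha}).$$

For fixed $t$ we also have $F^t(x)=x-(\alpha kt+o(1))x^{1+1/\alpha}$. Given $\epsilon\in(0,1)$, choose $L$ so that $L^{-1}\sum_{l<L}P^l\gamma$ is within $\epsilon\alpha k/2$ of $\alpha k$. Then there is $x_*>0$ such that

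$$F^{(1+\epsilon)L}(x)\le S^L(x)\le F^{(1-\epsilon)L}(x)\qquad(0<x\le x_*).$$

Iterate this using monotonicity. For scalar $x$, $S^t(x)$ is nonincreasing in $t$, so for all $t\ge L$,

$$F^{(1+\epsilon)(t+L)}(x)\le S^t(x)\le F^{(1-\epsilon)(t-L)}(x).$$

The ratio $F^{t'}(x)/F^t(x)$ always lies between $1$ and $(t/t')^\alpha$. This controls the range $x\le x_*$.

For $x_*\le x\le X$, Lemma 1(d) provides $t_0$ with $S^{t_0}(X)\le x_*$. Hence $S^t(x_*)\le S^t(x)\le S^{t-t_0}(x_*)$, while $F^t(x)\sim(kt)^{-\alpha}$ uniformly in this range.

In both ranges, $S^t(x)/F^t(x)$ lies between $(1+\epsilon)^{-\alpha}-o(1)$ and $(1-\epsilon)^{-\alpha}+o(1)$. Let $\epsilon\downarrow0$. ∎

It suffices to prove (8) along an arbitrary sequence of parameters with $\tau\to\infty$. After passing to a subsequence, one of two cases holds:

- $\inf D/\tau>0$, and then $\varepsilon=\Theta(\tau^{-\alpha})$;
- $D/\tau\to0$, and then $\varepsilon\sim\alpha D\tau^{-\alpha-1}$.

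*Step 1: locating the multipliers.* On $[\lambda^*/2,2\lambda^*]$, Lemma 2 gives

$$\bar g(\lambda)-g_0(\lambda)=\lambda\sum_na_n\eta_nS_n^\tau\big((\beta_n/\lambda-c_n)_+\big)=O(\tau^{-\alpha}).\tag{15}$$

The function $\bar g$ grows linearly on both sides of $\lambda^*$. By (7) and convexity, all minimizers $\lambda_0$ of $g_0$ and $\lambda_D$ of $g_D$ lie within $O(\tau^{-\alpha})$ of $\lambda^*$.

Write $\lambda=\beta_m/(c_m+\xi)$. We may restrict attention to $|\xi|\le C\tau^{-\alpha}$ for a fixed large $C$. This range also contains the maximizers of $\Phi_0$ and $\Phi_D$, because $\Phi_D\le\Phi_0$, both vanish at zero, and $F_m^\tau\le(k_m\tau)^{-\alpha}$. The estimates below are uniform on this range.

*Step 2: expanding $g_0$.* We have $\lambda^*-\lambda=\lambda\xi/c_m$. The slopes of $\bar g$, equation (15) and Lemma 2 give, for either sign of $\xi$,

$$g_0(\lambda)=\bar g(\lambda^*)-\lambda^*\Big[\sum_{n<m}a_n(k_n\tau)^{-\alpha}+\Phi_0(\xi)\Big]+o(\tau^{-\alpha}).\tag{16}$$

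*Step 3: expanding $g_D-g_0$.* Users $n>m$ contribute zero by (6). For a user $n\le m$, let $y$ be the scalar argument of $\psi_n$ in (8) or in $\Phi_D$. Then $y_+=O(\tau^{-\alpha})$, and Lemma 2 gives $y_0=y+o(\tau^{-\alpha})$. We claim that

$$\eta y_0-\eta y_D=\psi(y)+o(\varepsilon).\tag{17}$$

If $\inf D/\tau>0$, nonexpansiveness and Lemma 2 give $y_D=F^D(y)+o(\tau^{-\alpha})$. This proves (17).

Suppose $D/\tau\to0$. Since $y_w\le\max_iy_0(i)$, (14) gives $\Gamma(Py_w)=O(\tau^{-\alpha-1})$. Hence, for $w\le D$,

$$\|y_w-y\|\le\|y_0-y\|+O(D\tau^{-\alpha-1})=o(\tau^{-\alpha}).$$

Each term $\eta\,\Gamma(Py_w)$ in (4) is therefore $\alpha ky_+^{1+1/\alpha}+o(\tau^{-\alpha-1})$. Also $Dy_+^{1/\alpha}\to0$, so $\psi(y)=(1+o(1))\alpha kDy_+^{1+1/\alpha}$. This proves (17) again.

In both cases $\psi(y)=O(\varepsilon)$. Writing $\Sigma$ for the sum over $n<m$ in (8), we obtain

$$g_D(\lambda)-g_0(\lambda)=\lambda^*\big[\Sigma+\Phi_0(\xi)-\Phi_D(\xi)\big]+o(\varepsilon).\tag{18}$$

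*Step 4: minimizing.* If $\inf D/\tau>0$, the errors in (16) and (18) are both $o(\varepsilon)$. Minimizing $g_0$ and $g_D$ and subtracting gives (8).

If $D/\tau\to0$, we use the comparison from the proof of [1, Theorem 2]:

$$(g_D-g_0)(\lambda_D)\le I\le(g_D-g_0)(\lambda_0).$$

Likewise, $\max\Phi_0-\max\Phi_D$ lies between the values of $\Phi_0-\Phi_D$ at maximizers of $\Phi_D$ and $\Phi_0$.

Since $\varepsilon=o(\tau^{-\alpha})$, (16) and (18) show that all four of these values of $\xi$ maximize $\Phi_0$ up to $o(\tau^{-\alpha})$. The function

$$\tau^\alpha\Phi_0(s\tau^{-\alpha})=a_m[F_m^1(s)-(1-\theta)s]$$

does not depend on $\tau$ and has a unique maximizer. So the four values differ by $o(\tau^{-\alpha})$.

Finally, $F_m^\tau$ is $1$-Lipschitz, and

$$0\le\psi'(y)=1-(1+kDy_+^{1/\alpha})^{-1-\alpha}=O(D/\tau).$$

Thus $\Phi_0-\Phi_D$ varies by $o(\varepsilon)$ among the four values, and (18) gives (8). ∎

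## Appendix D. Proof of Theorem 4

Put $\delta_D=\ell_D-\ell_\infty$ for each user. By (5),

$$\mathcal G_D=\max_{\lambda\ge0}\Big\{\sum_n\tilde a_n\delta_{n,D}(\lambda)-[g_\infty(\lambda)-\phi_\infty^*]\Big\},\tag{19}$$

and the maximum is attained at any minimizer of $g_D$. For $\lambda>0$,

$$\delta_D(\lambda)=\lambda\sum_{w\ge D}\eta\,\Gamma(Py_w)\le\lambda\sum_{w\ge D}\|(y_w)_+\|.\tag{20}$$

If $0<\lambda\le\lambda^c$, then also $\delta_D(\lambda)=\lambda\,\eta y_D$. By (3) and Lemma 1(b), each entry of $y_w(\lambda)$ is continuous and strictly decreasing in $\lambda$.

**Lemma 3.**

(a) There are $C$ and $r\in(0,1)$ such that $\|y_w(\lambda^c)\|\le Cr^w$, and such that $\delta_D(\lambda)\le C\lambda r^D$ for all $\lambda\ge\lambda^c$.

(b) Every $\lambda>\lambda^c$ has a neighborhood on which $\delta_D=0$ for all large $D$.

*Proof.* (a) No vector $y_w(\lambda^c)$ is strictly positive. Otherwise it would stay positive at a slightly larger price, and we would have $\ell_\infty=\lambda c$ there.

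Choose $L$ so that all entries of $P^L$ are at least some $\pi_0\in(0,1)$. At $\lambda^c$, the vector $y_w$ has a nonpositive entry, so

$$y_{w+L}\le P^Ly_w\le(1-\pi_0)\|(y_w)_+\|.$$

The positive parts therefore decay geometrically. So do the negative parts, because $\eta y_w\ge0$ and $\eta>0$. The bound on $\delta_D$ follows from (20) and monotonicity in $\lambda$.

(b) For some $w$ we have $\eta y_w(\lambda)<0$. Then $y_{w+t}\le P^ty_w<0$ for some $t$, and $y_{w+t}$ stays negative at nearby prices. On negative vectors $S$ acts as $P$, so the stationary mean never changes again. ∎

The next lemma describes the transition at the critical price. Set $F^1(\infty)=k^{-\alpha}$.

**Lemma 4.** Assume (C). Then $u$ and each $v_w$ are continuously differentiable in $\lambda>0$, and $\sigma=c-\ell_\infty'(\lambda^c+)>0$. If $\lambda_D\to\lambda>0$ and $D^\alpha(1-\lambda_D/\lambda^c)\to s\in[-\infty,\infty]$, then

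$$D^\alpha\delta_D(\lambda_D)\to\lambda F^1(\sigma s_+).$$

*Proof.* The objective $\zeta(i,e)(c+x)-e$ in $\Gamma_i(x)$ is strictly concave in $e$ if $c+x>0$, and strictly decreasing otherwise. Its maximizer is unique, so the convex function $\Gamma_i$ is continuously differentiable. This proves the first claim.

For $x>0$, convexity gives $\Gamma_i'(x)\le\Gamma_i(2x)/x$. With (14), this yields

$$0\le\Gamma_i'(x)\le\min\{\bar\zeta,Cx_+^{1/\alpha}\}.\tag{21}$$

Let $J_w=-\partial y_w/\partial\lambda$. Then $J_0>0$ by (3), and

$$J_{w+1}=\operatorname{diag}\big(1-\Gamma_i'((Py_w)(i))\big)PJ_w.\tag{22}$$

At $\lambda^c$, the means $\eta J_w$ decrease to a limit $J$. By (21) and Lemma 3(a), the derivatives $\Gamma_i'$ in (22) are at most $\bar\zeta<1$ and are summable over $w$. Hence $J>0$.

Near $\lambda^c$, the vectors $J_w$ are bounded uniformly in $w$. Therefore $\|y_w(\lambda)\|\le C(r^w+|\lambda-\lambda^c|)$. For $W\ge w$, (21) and (22) give

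$$\|J_W(\lambda)-P^{W-w}J_w(\lambda)\|\le C\big(r^{w/\alpha}+W|\lambda-\lambda^c|^{1/\alpha}\big).$$

Take $W=\lceil\log^2|\lambda-\lambda^c|\rceil$. Let first $\lambda\to\lambda^c$ and then $w\to\infty$. The last bound shows that $J_W\to J$, uniformly over prices between $\lambda$ and $\lambda^c$. Integrating, and using $r^W=o(|\lambda-\lambda^c|)$, gives

$$y_W(\lambda)=(J+o(1))(\lambda^c-\lambda).\tag{23}$$

Just above $\lambda^c$ this vector is negative, so $\ell_\infty(\lambda)=\lambda(c+\eta y_W)$. It follows that $\sigma=\lambda^cJ>0$.

Now let $0<s<\infty$. At $\lambda_D$, (23) gives $y_W=(1+o(1))\sigma sD^{-\alpha}$, with $W=O(\log^2D)$. Bound $y_W$ by its least and greatest entries, and apply Lemma 2 for $D-W$ steps. This gives $D^\alpha y_D\to F^1(\sigma s)$, as required.

For $s=\infty$, compare with arbitrarily large finite $s$ using monotonicity in the price. This gives $\liminf D^\alpha y_D\ge k^{-\alpha}$. Lemma 2 gives the matching upper bound, since $y_0(\lambda_D)$ is bounded.

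For $s\le0$, use Lemma 3(a) when $\lambda_D\ge\lambda^c$. Otherwise compare with arbitrarily small positive $s$. ∎

*Proof of (i).* The right slope of $g_\infty$ at $\max_n\lambda_n^c$ is $B-B_1<0$. So a minimizer of $g_\infty$ lies above every critical price. By Lemma 3(b), $g_D=g_\infty$ near that minimizer for large $D$. By convexity the two minima agree.

*Proof of (ii) under (C).* The assumptions give $0<\lambda_\infty\le\max_n\lambda_n^c$. For fixed $s\ge0$, evaluate (19) at $\lambda_\infty(1-sD^{-\alpha})$. The bracket is $(\lambda_\infty Rs+o(1))D^{-\alpha}$, so Lemma 4 gives the lower bound in (9).

For the upper bound, let $\lambda_D$ minimize $g_D$, so that $\lambda_D\to\lambda_\infty$. Pass to a subsequence on which $D^\alpha(1-\lambda_D/\lambda_\infty)\to s\in[-\infty,\infty]$. Convexity gives

$$g_\infty(\lambda_D)-\phi_\infty^*\ge R(\lambda_\infty-\lambda_D)_+.$$

If $s<\infty$, Lemma 4 bounds $\limsup D^\alpha\mathcal G_D$ by the expression in (9) evaluated at $s_+$. If $s=\infty$, then $R=0$, since otherwise (19) would become negative. In that case Lemma 4 gives the bound obtained by letting $s\to\infty$ in (9).

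The limit is clearly positive if $\mathcal N_+\ne\emptyset$. Otherwise $\lambda_\infty=\max_n\lambda_n^c$. By Lemmas 3(b) and 4, the only terms of $g_\infty$ that are not differentiable there are the $\ell_{n,\infty}$ with $n\in\mathcal N_0$. The jump in slope is therefore

$$\sum_{n\in\mathcal N_0}\tilde a_n\sigma_n=(B-B_1)+R>R.$$

Each $F_n^1$ has slope $1$ at zero, so the supremum in (9) is positive.

*Proof of (ii) under (F).* Lemma 1(c) gives $y_w\le Q^wy_0$. By (20), $\delta_{n,D}=O(\rho_n^D)$ uniformly near $\lambda_\infty$. Users with $\lambda_n^c<\lambda_\infty$ eventually contribute zero there, by Lemma 3(b). The upper bound follows from (19).

For $n\in\mathcal N_+$, put $d_w=y_w(\lambda_\infty)-y_w(\lambda^c)>0$. By Lemma 1(d), both trajectories are eventually at most $\epsilon_0$. From then on, (12) gives $d_{w+1}\ge Qd_w$. Since $\eta y_D(\lambda^c)\ge0$,

$$\delta_D(\lambda_\infty)\ge\lambda_\infty\,\eta d_D=\Omega(\rho^D).$$

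Evaluating (19) at $\lambda_\infty$ gives the lower bound.

*Proof of (iii).* Convexity gives $g_\infty(\lambda)\ge g_\infty(0)+(B-B_2)\lambda$, so zero is the unique minimizer. At zero price the level $\bar e$ is optimal, and $\delta_D(0)=p\beta\,\eta\bar Q^{\tau+D}\mathbf 1$. Evaluating (19) at zero gives $\mathcal G_D=\Omega(\bar\rho^{\,D})$.

For the upper bound, let $X=\bar e/\min_i\zeta(i,\bar e)$. Lemma 1(c) gives $v_t\le\lambda X+\beta\bar Q^t\mathbf 1$. For fixed $W$, Lemma 1(b) then gives

$$v_D\le\lambda T_1^WX+\beta\|\bar Q^{D-W}\mathbf 1\|.$$

For $\lambda\le\lambda^c$, it follows that

$$\delta_D(\lambda)\le\lambda(\eta T_1^WX-c)+O(\bar\rho^{\,D}).$$

By Lemma 1(d), we can fix $W$ so that the coefficients of $\lambda$, weighted by $\tilde a_n$ and summed over users, total at most $B-B_2$. The minimizers of $g_D$ tend to zero, so they eventually lie below every critical price. The bracket in (19) then absorbs the terms linear in $\lambda$, which leaves $\mathcal G_D=O(\bar\rho^{\,D})$. ∎
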